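# Which Records Does a Fair Wasserstein Coreset Relabel?

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair Wasserstein coreset is a small weighted dataset that is as close as possible to the original data while satisfying demographic parity. If the data violate parity, some records must be represented by points with a different group or outcome. The leading term of the objective determines how many records are relabelled, but not which ones. We show that the quantization error makes this choice. We determine the optimal cost of $m$ points up to $o(m^{-r/p})$, for every feature dimension $p$, norm and cost exponent $r$. The constant comes from a cell problem in which points with different labels interleave, and it can be strictly smaller than the Zador constant of every fair projection of the data. We then prove a pointwise relabelling law: near-optimal coresets relabel the least typical records of an over-represented class and leave its dense regions untouched. As a result, (i) exact parity of the coreset can leave the downstream Bayes classifier unchanged, although another relabelling with the same limiting cost makes it fair, (ii) for Gaussian classes the downstream classifier rejects the strongest candidates of the favoured group, and (iii) with the standard costs, exact parity is reached in the limit by rewriting protected attributes alone.

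## 1 Introduction

Large datasets are often replaced by small weighted summaries before a model is trained. This is a natural moment to correct biases, since every later user inherits the correction. Xiong et al. [1] proposed fair Wasserstein coresets (FWC) for this purpose. FWC minimizes the Wasserstein distance from the data to $m$ weighted points, subject to demographic parity up to a tolerance $\epsilon$. Their experiments show reduced disparities in downstream models, and they leave the theoretical effect of $\epsilon$ on such models open [1, Appendix D].

That effect depends on something the constraint does not control. Changing the outcome of a borderline applicant can move a decision boundary. Changing the outcome of an applicant who would be rejected anyway does not. Both changes count equally towards parity and have the same transport cost. We therefore ask which records an optimal coreset changes. The answer is decided by a lower-order term of the objective: relabelling a sparse part of a class saves the points that would have been needed to represent it.

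**Contributions.** We study the coreset problem [1, problem (4)] as $m$ grows.

1. We reduce it to a linear program on the labels and a cell problem on the features (Section 3). This gives the sharp asymptotics of the optimal cost and a pointwise condition on every limit of near-optimal coresets (Theorem 4.1).
2. We bound the fraction of records relabelled at each location, from above and below, in terms of the class densities (Theorem 4.2). The results transfer to finite samples (Proposition 4.4).
3. We give conditions under which the correction has no effect on the downstream Bayes classifier (Sections 5 and 7).
4. We show that first making the data fair and then quantizing can be strictly suboptimal (Section 6).

Proofs are in Appendix A and limitations are in Appendix B.

## 2 Background and Related Work

**Notation.** A record consists of features $x\in\mathbb R^p$ and a *label* $s=(d,y)$ in a finite set $S$, where $d$ is the protected attribute and $y$ is the outcome. The data distribution $\mu$ has joint densities $f=(f_s)_{s\in S}$, with masses $\pi_s=\int f_s>0$. We write $|f|=\sum_s f_s$. Fix a norm and an exponent $r\ge1$, and put
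$$a=\frac p{p+r},\qquad b=\frac r{p+r}.$$
We assume throughout that $N(f):=\int(1+\|x\|)^{r'}|f|<\infty$ for some $r'>r$. We use the conventions $\operatorname{dist}(x,\emptyset)=\infty$ and $0\cdot\infty=0$. The superdifferential of a concave function is denoted by $\partial$.

**Fair Wasserstein coresets.** Moving $(x,s)$ to $(x',t)$ costs $\|x-x'\|^r+\kappa_{st}$, where $\kappa\ge0$ and $\kappa_{ss}=0$. Let $\mathcal W$ be the resulting optimal transport cost. Given target outcome probabilities $q_y$, a label distribution $\nu$ is *fair* if
$$|\nu_{dy}-q_y\nu_{d\cdot}|\le\epsilon\,q_y\nu_{d\cdot}\qquad\text{for all }d,y,$$
where $\nu_{d\cdot}=\sum_y\nu_{dy}$. This is the constraint of [3] in the linear form used in [1, 2]. Let $V_m$ be the infimum of $\mathcal W(\mu,\cdot)$ over distributions on $\mathbb R^p\times S$ that have at most $m$ atoms and a fair label marginal.

For binary outcomes we will consider
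$$\kappa_{(d,y),(d',y')}=\alpha\mathbf 1\{d\ne d'\}+\beta\mathbf 1\{y\ne y'\}.\tag{1}$$
With binary-coded $d$ and $y$, the $\ell_1$ and squared Euclidean costs of [1] both have $\alpha=\beta=1$.

**Wasserstein distance and quantization.** With a single label, $V_m$ is the classical quantization error. Zador's theorem [4], [5, Theorem 6.2] states that $m^{r/p}V_m$ converges to a constant times $(\int f^a)^{1/a}$. Bouchitté, Jimenez and Mahadevan [6] treat more general location problems through cell formulas, and we use the same idea. Quantization with a prescribed output distribution is studied in [8].

The closest result we know is due to Bourne, Schmitzer and Wirth [7]. They find the asymptotics of unbalanced quantization in the plane, where mass can be discarded at a price, and show that regions of low density may be neglected altogether. In our problem, mass passes to the points of another class, which must also serve their own records. The quantization problems of the classes are therefore coupled. Our results hold in every dimension and do not rely on knowing the optimal local pattern. We know of no earlier asymptotic analysis of fair coresets.

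**Demographic parity by relabelling.** The massaging method of Kamiran and Calders [9] deliberately relabels records near the decision boundary. Lafargue et al. [10] show how an adversary can use Wasserstein projections, or replace protected attributes, to pass a fairness audit. We show that similar effects arise from solving the coreset problem in good faith.

## 3 Reformulating the Coreset Problem

**Step 1. Separate labels from features.** A *plan* consists of finite sets $A_t\subset\mathbb R^p$ and densities $g_{st}\ge0$ with $\sum_tg_{st}=f_s$. Here $A_t$ holds the coreset points with label $t$, and $g_{st}$ is the part of class $s$ that they represent. The size, *label plan* and feature cost are
$$|A|=\sum_t|A_t|,\qquad \gamma_{st}=\int g_{st},\qquad T=\sum_{s,t}\int\operatorname{dist}(x,A_t)^rg_{st}(x)\,dx .$$
The plan is fair if the column sums of $\gamma$ are fair.

Every coupling of $\mu$ with a coreset gives a plan of no greater cost. Conversely, a plan gives a coreset by sending $g_{st}$ to the nearest points of $A_t$. Hence $V_m$ is the infimum of $\langle\kappa,\gamma\rangle+T$ over fair plans of size at most $m$.

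**Step 2. Solve the label problem.** Let $V_\infty$ be the minimum of $\langle\kappa,\gamma\rangle$ over $\gamma\ge0$ with row sums $\pi$ and fair column sums. Let $\Gamma$ be the polytope of minimizers, and let $G\subset S\times S$ be the union of their supports. We identify matrices supported on $G$ with vectors in $\mathbb R^G$.

This linear program does not involve the features. The next lemma solves it in two cases.

**Lemma 3.1.** *Let $y$ be binary, let $\kappa$ be given by (1) with $\beta>0$, and let $0\le\epsilon<1$. Write $q=q_1\in(0,1)$ and $q_\pm=q\pm\epsilon\min(q,1-q)$. In both cases below, $\Gamma$ is a single point $\gamma^*$, and $\gamma^*_{ss}>0$ for all $s$.*

*(a) Suppose $\alpha>2\beta$. Then $\gamma^*$ changes only outcomes. It lowers group rates above $q_+$ to $q_+$ and raises group rates below $q_-$ to $q_-$.*

*(b) Suppose $\alpha=\beta=1$, there are two groups, and $q<1/2$ is the overall positive rate. Suppose $E_1=\pi_{11}-q_+\pi_{1\cdot}$ and $E_0=q_-\pi_{0\cdot}-\pi_{01}$ are positive. Then $\gamma^*$ moves mass $\min\{E_1/(1-q_+),\,E_0/(1-q_-)\}$ from $(1,1)$ to $(0,1)$, and removes the remaining violation by changing outcomes in one group. If $\epsilon=0$, it changes no outcome.*

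**Step 3. Put prices on points and relabellings.** For $h>0$ and bounded measurable $\lambda:\mathbb R^p\to\mathbb R^G$, define
$$F_h(f,\lambda)=\inf_A\Big\{\int\sum_sf_s(x)\min_{t:(s,t)\in G}\big[h^{-r}\operatorname{dist}(x,A_t)^r+\lambda_{st}(x)\big]dx+h^p|A|\Big\}.$$
For constant vectors $f\in\mathbb R^S_+$ and $\lambda\in\mathbb R^G$, the *cell energy* is
$$e(f,\lambda)=\lim_{L\to\infty}L^{-p}F_1\big(f\mathbf 1_{[0,L]^p},\lambda\big).\tag{2}$$
The limit exists and is concave in $\lambda$ (Lemma A.1). For a single label and $\lambda=0$ it equals $\zeta f^a$, where $\zeta>0$ depends only on $p$, $r$ and the norm.

## 4 Theoretical Guarantees

### 4.1 Sharp asymptotics

A sequence of fair plans of size at most $m$ is *near-optimal* if its cost is $V_m+o(m^{-r/p})$. Its densities satisfy $0\le g^m_{st}\le f_s$, so they have weak limit points in $L^1$. We call each such limit $g$ a *limit relabelling*. Along the same subsequence, the coresets converge weakly to the distribution with densities $\tilde f_t=\sum_sg_{st}$.

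**Theorem 4.1.** *The maximum*
$$\Lambda=\max_{\lambda\in\mathbb R^G}\Big\{\int e(f(x),\lambda)\,dx-\max_{\gamma\in\Gamma}\langle\lambda,\gamma\rangle\Big\}$$
*is attained and lies in $(0,\infty)$, and*
$$V_m=V_\infty+(Q+o(1))\,m^{-r/p},\qquad Q=a\,b^{r/p}\Lambda^{1/a}.$$
*Let $\lambda^*$ be any maximizer. Every limit relabelling $g$ satisfies $\int g\in\Gamma$ and*
$$g(x)\in\partial_\lambda e(f(x),\lambda^*)\qquad\text{for almost every }x.\tag{3}$$

With one label this is Zador's theorem for densities. The proof uses only that the set of fair label distributions is nonempty, compact and convex.

### 4.2 The relabelling law

We now make (3) explicit. The following assumption covers both cases of Lemma 3.1 when the classes have a common support.

**Assumption A.** The cost $\kappa$ satisfies the triangle inequality, $\Gamma=\{\gamma^*\}$, and $\gamma^*_{ss}>0$ for all $s$. All the $f_s$ are positive on the same set $\Omega$ and vanish outside it.

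If $\gamma^*_{st}>0$ and $s\ne t$, we call $s$ a *donor* and $t$ a *receiver* of $s$. The pair is *isolated* if $s$ has no other receiver and $t$ has no other donor. All pairs are isolated in Lemma 3.1(a), and in Lemma 3.1(b) with $\epsilon=0$.

The fraction of class $s$ relabelled at $x\in\Omega$ is $\varphi(x)=1-g_{ss}(x)/f_s(x)$.

**Theorem 4.2.** *There are constants $0<c\le1\le C$, depending only on $p$, $r$ and the norm, with the following property. Under Assumption A, each donor $s$ has a receiver $t$ and a threshold $\tau>0$ such that, with*
$$H(x)=\big(f_s(x)/\tau\big)^b,\qquad w(x)=f_t(x)/f_s(x),$$
*every limit relabelling satisfies, almost everywhere on $\Omega$:*

*(a) $\varphi=0$ where $H\ge C$;*

*(b) $\varphi=1$ where $H\le c\min(1,w)$;*

*(c) $\varphi\ge c\min(1,w/H)^a$ where $H\le c$;*

*(d) if the pair is isolated, then $\varphi\le C(w/H)^a$, and among points with the same $w$, the fraction $\varphi$ is a non-increasing function of $f_s$.*

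For an isolated pair, $\varphi$ thus vanishes where the donor class is dense, and has exact order $\min(1,w/H)^a$ where it is sparse.

The threshold can be bounded directly from the data. Let $\delta_s=\pi_s-\gamma^*_{ss}$ be the mass that class $s$ must give up, and define the quantile
$$\ell_s=\inf\Big\{\ell>0:\int_{\{f_s\le\min(\ell,f_t)\}}f_s>\delta_s\Big\},\qquad\inf\emptyset=\infty.$$

**Corollary 4.3.** *Let $C_*=(C/c)^{1/b}$. Under Assumption A, $\varphi=0$ almost everywhere on $\{f_s\ge C_*\ell_s\}$.*

### 4.3 Finite samples

**Proposition 4.4.** *Keep the targets $q_y$ fixed. Let $\mu^m$ be datasets that can be coupled with $\mu$ so that*
$$\mathbb E\big[\|X-X'\|^r+\mathbf 1\{s\ne s'\}\big]=o(m^{-r/p}).\tag{4}$$
*Then their optimal coreset costs are $V_m+o(m^{-r/p})$, and their optimal coresets are near-optimal for $\mu$.*

*For $n$ independent samples with bounded features, (4) holds in expectation if $p>2r$ and $n/m\to\infty$. For $p\le2r$, it suffices that $n^{-1/2}\log n=o(m^{-r/p})$.*

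## 5 Consequences for Downstream Learning

Let $y$ be binary. The Bayes classifier of a limit of coresets accepts $(x,d)$ when $\tilde f_{d1}(x)>\tilde f_{d0}(x)$. We compare it with the Bayes classifier of the original data.

**Corollary 5.1.** *Assume the setting of Lemma 3.1(a) and a common support $\Omega$. Up to null sets, the two classifiers can differ only in a group $d$ that contains a donor $s$, and only where $f_{d0}+f_{d1}<2C_*\ell_s$.*

*In particular, suppose $f_{d0}+f_{d1}\ge f_{\min}>0$ on $\Omega$ for every $d$, and every donor satisfies*
$$\delta_s<\int_{\{f_s\le f_{\min}/(4C_*)\}}f_s .$$
*Then the two classifiers coincide.*

If each donor density takes arbitrarily small values on sets of positive measure, this gives an interval of tolerances on which the constraint is active and changes no prediction.

With the standard costs a second effect appears. By Lemma 3.1(b) and Theorem 4.1, when $\epsilon=0$ every limit of near-optimal coresets has exactly the original joint distribution of features and outcomes. A learner that does not use $d$ sees no correction at all.

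This effect has a finite-size version. It applies to the output of the algorithm in [1], whose weights are optimal for the points it returns.

**Proposition 5.2.** *Let $\mu$ be any distribution, possibly empirical, with binary $d$ and $y$ and positive rate $q<1/2$. Use target $q$ and $\alpha=\beta=1$. Fix nonempty sets $A_t$, choose optimal fair weights for them, and let $\Delta=\int\max_t\operatorname{dist}(x,A_t)^r\,d\mu$. Under an optimal coupling, the mass whose outcome changes is at most*
$$\frac{2(1-q)\Delta+\epsilon q}{1-2q}.$$

## 6 An Alternative View: Projection Followed by Quantization

One could instead choose a fair distribution at distance $V_\infty$ from $\mu$ and then quantize each of its classes. By Zador's theorem, the best constant obtainable in this way is
$$Q_{\rm sep}=a\,b^{r/p}\inf_{g:\ \int g\in\Gamma}\Big(\zeta\sum_t\int\tilde f_t^{\,a}\Big)^{1/a}.$$
This procedure does not let a record choose its label according to which coreset point happens to be nearest.

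**Proposition 6.1.** *There is $c'>0$, depending only on $p$, $r$ and the norm, with the following property. Under Assumption A, if the set $\{w<c'H,\ H<c'\}$ of some isolated pair has positive measure, then $Q<Q_{\rm sep}$.*

The cell problem (2) therefore cannot be replaced by Zador's formula applied to each class.

## 7 Examples

Both examples use the costs of Lemma 3.1(a).

**Exact parity with no downstream effect.** Take two groups of equal size, $q=1/2$ and $\epsilon=0$. In each group, the features are uniform on a core of volume $1$ with probability $3/4$, and uniform on a disjoint bounded tail of volume $C_*$ with probability $1/4$. The probability of a positive outcome is as follows.

| | Core | Tail | Positive rate | Bayes acceptance rate |
|---|---|---|---|---|
| Group 1 | 0.64 | 0.48 | 0.60 | 3/4 |
| Group 0 | 0.36 | 0.52 | 0.40 | 1/4 |

The donors are $(1,1)$ and $(0,0)$, each with $\delta_s=0.05$. Each has mass $0.06$ in the tail, where $f_s\le f_t$, so $\ell_s\le0.06/C_*$. On the core, $f_s=0.24>C_*\ell_s$.

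By Corollary 4.3, all relabelling takes place in the tail, where it reinforces the existing prediction. The coresets satisfy parity exactly, and the Bayes classifier of every limit keeps its disparity of $1/2$.

Now relabel the same mass uniformly over one third of the core. The positive probabilities there become $0.24$ and $0.76$, so both groups are accepted at rate $1/2$. Coresets with this relabelling cost $V_\infty+O(m^{-r/p})$. Thus the lower-order term alone selects disparity $1/2$ over disparity $0$.

**Gaussian classes.** Suppose the two outcome classes in each group are Gaussian, with a common covariance and different means. For a donor $s$ with receiver $t$, both $f_s$ and $f_s^{1+b}/f_t$ tend to zero as $\|x\|\to\infty$. Hence $H\to0$ and $H/w\to0$.

By Theorem 4.2(b), the entire donor class is relabelled outside a bounded set. In a group whose rate must fall, the limiting Bayes classifier rejects everyone outside that set. This includes the candidates whose true probability of a positive outcome tends to $1$.

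Proposition 6.1 also applies here when $\delta_s$ is small. Indeed, $\tau\le c^{-1/b}\ell_s\to0$ as $\delta_s\to0$ (see the proof of Corollary 4.3). The ellipsoid $\{H=c'/2\}$ then grows, and the minimum of $w$ on it tends to zero.

## 8 Discussion and Conclusions

Large optimal fair coresets spend their fairness correction on the records that are most expensive to represent. These may be irrelevant to a downstream decision, or may be the clearest cases in the data. The tolerance $\epsilon$ alone therefore does not control downstream disparity.

The analysis also suggests a remedy. Any fixed relabelling with label plan in $\Gamma$ can be realized at cost $V_\infty+O(m^{-r/p})$. A practitioner can choose the records deliberately, for instance by massaging [9], at vanishing extra cost.

Natural extensions are (i) a relabelling law when the number of points per label is prescribed, (ii) an analogue for local optima, and (iii) an exact solution of (2) in low dimension.

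## References

[1] Z. Xiong, N. Dalmasso, S. Sharma, F. Lecue, D. Magazzeni, V. K. Potluru, T. Balch, M. Veloso. Fair Wasserstein coresets. arXiv:2311.05436.

[2] Z. Xiong, N. Dalmasso, A. Mishler, V. K. Potluru, T. Balch, M. Veloso. FairWASP: Fast and optimal fair Wasserstein pre-processing. arXiv:2311.00109.

[3] F. Calmon, D. Wei, B. Vinzamuri, K. N. Ramamurthy, K. R. Varshney. Optimized pre-processing for discrimination prevention. NeurIPS, 2017.

[4] P. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. IEEE Trans. Inf. Theory 28, 1982.

[5] S. Graf, H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[6] G. Bouchitté, C. Jimenez, R. Mahadevan. Asymptotic analysis of a class of optimal location problems. J. Math. Pures Appl. 95, 2011.

[7] D. P. Bourne, B. Schmitzer, B. Wirth. Semi-discrete unbalanced optimal transport and quantization. arXiv:1808.01962.

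[8] N. Saldi, T. Linder, S. Yüksel. Randomized quantization and source coding with constrained output distribution. arXiv:1309.2915.

[9] F. Kamiran, T. Calders. Data preprocessing techniques for classification without discrimination. Knowl. Inf. Syst. 33, 2012.

[10] V. Lafargue, A. Laurindo Monteiro, E. Claeys, L. Risser, J.-M. Loubes. Exposing the illusion of fairness: Auditing vulnerabilities to distributional manipulation attacks. arXiv:2507.20708.

[11] R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.

[12] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. Local search heuristics for k-median and facility location problems. SIAM J. Comput. 33, 2004.

[13] P. M. Gruber. Optimum quantization and its applications. Adv. Math. 186, 2004.

[14] N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. Probab. Theory Relat. Fields 162, 2015.

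# Appendix

## A Theoretical Proofs

Let $v$ be the volume of the unit ball. For a plan, write
$$J_h=h^{-r}T+h^p|A|.$$
If the plan is supported on $G$, then bounding each minimum by a weighted average gives
$$J_h+\int\langle\lambda(x),g(x)\rangle\,dx\ \ge\ F_h(f,\lambda).\tag{5}$$
Adding a constant to row $s$ of $\lambda$ adds that constant times $\int f_s$ to $F_h$. We use this to normalize $\lambda$. In Sections A.1 and A.2, constants may also depend on $|S|$ and $r'$.

### A.1 The penalized problem

When $\lambda\ge0$, the function $F_h$ is monotone in $f$. It is also subadditive in $f$, since we may take unions of configurations.

**Lemma A.1.** *The limit (2) exists. It is also the limit of the minimal energy per unit volume on the torus $\mathbb R^p/L\mathbb Z^p$. The function $e$ is continuous, is concave in $\lambda$, and is $|f|$-Lipschitz in $\lambda$ for the maximum norm. Moreover,*
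$$c|f|^a\le e(f,\lambda)-\sum_sf_s\min_t\lambda_{st}\le C|f|^a,\qquad e(\theta f,\lambda)=\theta^ae(f,\theta^b\lambda)\quad(\theta>0).\tag{6}$$

*Proof.* Normalize the row minima of $\lambda$ to zero, and let $M(L)=F_1(f\mathbf 1_{[0,L]^p},\lambda)$. Tiling gives $M(L')\le\lceil L'/L\rceil^pM(L)$. Hence $M(L)/L^p$ converges to its infimum.

Let $M^\circ(L)$ be the minimum on the torus. Projecting a configuration to the torus gives $M^\circ(L)\le M(L)$. Repeating a torus configuration periodically gives $M(kL)\le(k+j)^pM^\circ(L)$, where $j$ depends only on the norm. Letting $k\to\infty$ yields $e\le M^\circ(L)/L^p\le M(L)/L^p$.

Concavity and the Lipschitz bound hold for each $M(L)/L^p$ and pass to the limit. Rescaling lengths by $\theta^{-1/(p+r)}$ gives the identity in (6).

For the upper bound in (6), use a grid of spacing $|f|^{-1/(p+r)}$ for every label. For the lower bound, suppose there are $u$ points per unit volume. At least half of the cube is then at distance at least $(2vu)^{-1/p}$ from all of them. The energy per unit volume is at least $\tfrac12|f|(2vu)^{-r/p}+u\ge c|f|^a$.

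Finally, monotonicity, subadditivity and (6) give continuity in $f$. ∎

We use Pierce's bound [5, Corollary 6.7] in the following form. For every density $\rho\ge0$ and integer $k\ge1$, there is a set $B$ with $|B|\le k$ and
$$\int\operatorname{dist}(x,B)^r\rho\le Ck^{-r/p}N(\rho).$$
Taking $k=\max(1,\lceil h^{-p}N(\rho)^a\rceil)$ gives
$$h^{-r}\int\operatorname{dist}(x,B)^r\rho+|S|h^p|B|\le CN(\rho)^a+|S|h^p.\tag{7}$$
Since $r'p/r>p$, Hölder's inequality also gives
$$\int\rho^a\le CN(\rho)^a.\tag{8}$$

**Lemma A.2.** *Consider plans with label plans $\gamma^h$, as $h\to0$. Let $\tilde\gamma^h\ge0$ have row sums $\pi$ and satisfy $\tilde\gamma^h-\gamma^h\to0$. The plans can be modified to have label plans $\tilde\gamma^h$, changing $g$ by $o(1)$ in $L^1$ and increasing $J_h$ by at most $o(1)$.*

*Proof.* Whenever $\tilde\gamma^h_{st}<\gamma^h_{st}$, multiply $g_{st}$ by $\tilde\gamma^h_{st}/\gamma^h_{st}$. Distribute the removed density among the other entries of the same row, in proportion to their deficits.

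The total removed density $\rho$ is at most $|f|$, and its mass tends to zero. Hence $N(\rho)\to0$ by absolute continuity of the integral. Add the set $B$ from (7) to every $A_t$. ∎

**Lemma A.3.** *If $N(f)<\infty$ and $\lambda$ is bounded and measurable, then*
$$\lim_{h\to0}F_h(f,\lambda)=\int e(f(x),\lambda(x))\,dx.$$

*Proof.* We may assume $\lambda\ge0$. First suppose that $f$ and $\lambda$ are constant on each of finitely many cubes $U_i$ with disjoint interiors, and that $f$ vanishes elsewhere. The upper bound follows from subadditivity and from (2), rescaled by $h$.

For the lower bound, take smaller concentric cubes $U_i'$, at distance at least $\eta>0$ from $\partial U_i$. Let $B_i$ be a finite $\eta$-net of $U_i'$. Given $A$, set
$$A^i_t=(A_t\cap\operatorname{int}U_i)\cup B_i .$$
On $U_i'$ we have $\operatorname{dist}(x,A_t^i)\le\operatorname{dist}(x,A_t)$. Therefore
$$F_h(f,\lambda)\ge\sum_iF_h(f\mathbf 1_{U_i'},\lambda)-h^p|S|\sum_i|B_i|.$$
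Let $h\to0$, and then let $U_i'$ increase to $U_i$.

For general $f$, choose a dyadic step function $f'\ge0$ for which $\rho=\sum_s|f_s-f_s'|$ has small $N(\rho)$. Monotonicity, subadditivity and (7) give
$$\limsup_{h\to0}|F_h(f,\lambda)-F_h(f',\lambda)|\le\|\lambda\|_\infty N(\rho)+CN(\rho)^a.$$
By (6) and (8), the same bound holds for the corresponding integrals of $e$.

Finally, replacing $\lambda$ by $\lambda'$ changes either side by at most $\int|f'|\,\|\lambda(x)-\lambda'(x)\|_\infty\,dx$. So $\lambda$ can also be approximated by step functions. ∎

### A.2 Proof of Theorem 4.1

Write $\Phi(\lambda)=\int e(f(x),\lambda)\,dx$ and $\sigma(\lambda)=\max_{\gamma\in\Gamma}\langle\lambda,\gamma\rangle$. The function $\Phi$ is finite and concave.

**Step 1. The maximum is attained.** The difference $\Phi-\sigma$ is invariant under row shifts, so we may normalize the row minima to zero. Then $\Phi$ is bounded above, by (6) and (8).

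By convexity, some $\gamma^\circ\in\Gamma$ is positive on all of $G$, and $\sigma(\lambda)\ge\langle\lambda,\gamma^\circ\rangle$. Thus $\Phi-\sigma\to-\infty$ as $\|\lambda\|\to\infty$, and a maximizer $\lambda^*$ exists. Also $\Lambda\ge\Phi(0)>0$.

The optimality condition at $\lambda^*$ provides
$$\gamma^\dagger\in\Gamma\cap\partial\Phi(\lambda^*)\quad\text{with}\quad\Lambda=\Phi(\lambda^*)-\langle\lambda^*,\gamma^\dagger\rangle.$$

**Step 2. A lower bound.** For any plans with $\operatorname{dist}(\gamma^h,\Gamma)\to0$,
$$\liminf_{h\to0}J_h\ge\Lambda.\tag{9}$$
Indeed, by Lemma A.2 we may assume $\gamma^h\in\Gamma$. Then (5) gives $J_h\ge F_h(f,\lambda^*)-\sigma(\lambda^*)$, and Lemma A.3 applies.

**Step 3. A matching construction.** For measurable $U$, put $\Phi_U(\lambda)=\int_Ue(f(x),\lambda)\,dx$. Suppose $\Phi$ is differentiable at $\lambda$. Then so is $\Phi_U$, because $\Phi=\Phi_U+\Phi_{U^c}$ is a sum of concave functions.

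Choose configurations within $o(1)$ of $F_h(f\mathbf 1_U,\lambda)$, and assign each record to a minimizing label. By Lemma A.3, these plans for $f\mathbf 1_U$ satisfy
$$J_h+\langle\lambda,\gamma^h\rangle\to\Phi_U(\lambda).$$
By (5), they also satisfy $\liminf(J_h+\langle\lambda',\gamma^h\rangle)\ge\Phi_U(\lambda')$ for every $\lambda'$. So every limit point of $\gamma^h$ is a supergradient of $\Phi_U$ at $\lambda$. Hence
$$\gamma^h\to\nabla\Phi_U(\lambda),\qquad J_h\to\Phi_U(\lambda)-\langle\lambda,\nabla\Phi_U(\lambda)\rangle.$$

Now take points of differentiability $\lambda^1,\dots,\lambda^k$ and convex weights $\theta_1,\dots,\theta_k$. The map
$$U\mapsto\big(\Phi_U(\lambda^j),\nabla\Phi_U(\lambda^j)\big)_{j\le k}$$
is additive and is bounded by a multiple of $\int_U(|f|+|f|^a)$. It is therefore an atomless vector measure.

Lyapunov's convexity theorem states that the range of such a measure is convex. Applying it repeatedly, we obtain a partition $U_1,\dots,U_k$ of $\mathbb R^p$ in which $U_j$ carries the fraction $\theta_j$ of this measure. Use the plans for $\lambda^j$ on $U_j$ and take their union. Then
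$$\gamma^h\to\sum_j\theta_j\nabla\Phi(\lambda^j),\qquad\limsup J_h\le\sum_j\theta_j\big[\Phi(\lambda^j)-\langle\lambda^j,\nabla\Phi(\lambda^j)\rangle\big].$$

Every supergradient of a finite concave function is a convex combination of limits of gradients at nearby points [11, Theorem 25.6]. Apply this to $\gamma^\dagger\in\partial\Phi(\lambda^*)$. A diagonal argument and Lemma A.2 give plans, for all small $h$, with
$$\gamma^h=\gamma^\dagger,\qquad\limsup_{h\to0}J_h\le\Lambda.$$

**Step 4. Returning to a fixed size.** Let $(\xi,u)$ be a limit point of $(h^{-r}T,\,h^p|A|)$ for these plans. Then $\xi+u\le\Lambda$. Applying (9) at scale $\theta h$ gives $\theta^{-r}\xi+\theta^pu\ge\Lambda$ for every $\theta>0$. So $\theta=1$ is a minimizer, which forces $r\xi=pu$. Hence $\xi=a\Lambda$ and $u=b\Lambda$.

Fix $\eta>0$ and take $h=((1+\eta)b\Lambda/m)^{1/p}$. For large $m$, the plan is fair and has size at most $m$. Its cost is
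$$V_\infty+\big((1+\eta)^{r/p}Q+o(1)\big)m^{-r/p}.$$
Letting $\eta\to0$ proves the upper bound.

Conversely, take a near-optimal sequence and put $h=(b\Lambda/m)^{1/p}$. Since $\langle\kappa,\gamma^m\rangle\ge V_\infty$, the upper bound gives
$$T\le(Q+o(1))m^{-r/p}=(a\Lambda+o(1))h^r .$$
It also gives $\langle\kappa,\gamma^m\rangle\to V_\infty$, so $\operatorname{dist}(\gamma^m,\Gamma)\to0$ by compactness. As $h^p|A|\le b\Lambda$, inequality (9) yields $T\ge(a\Lambda-o(1))h^r$. This proves the expansion of $V_m$, and shows that $J_h\to\Lambda$.

**Step 5. Limit relabellings.** Let $g^m\rightharpoonup g$ along a subsequence. By Step 4, $\int g\in\Gamma$. By Lemma A.2, we may assume that the plans are supported on $G$, with the same weak limit and $\limsup J_h\le\Lambda$.

For every bounded measurable $\lambda(\cdot)$, inequality (5) and Lemma A.3 give
$$\Lambda+\int\langle\lambda(x),g(x)\rangle\,dx\ge\int e(f(x),\lambda(x))\,dx.$$
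Since $\Lambda\le\Phi(\lambda^*)-\langle\lambda^*,\int g\rangle$, it follows that
$$\int\big[e(f,\lambda(x))-e(f,\lambda^*)-\langle\lambda(x)-\lambda^*,g\rangle\big]dx\le0.$$
Take $\lambda(x)$ equal to a rational vector on an arbitrary measurable set, and equal to $\lambda^*$ elsewhere. The supergradient inequality then holds almost everywhere for all rational vectors. By continuity it holds for all vectors, which proves (3). ∎

### A.3 Proof of Theorem 4.2

We test minimizers of the cell problem by adding, deleting or relabelling one point. Such arguments are standard in facility location [12] and quantization [13]. In this section, constants depend only on $p$, $r$ and the norm.

**Step 1. Reduction to one parameter.** No label is both a donor and a receiver. Otherwise we could replace some mass on moves $s'\to s$ and $s\to t$ by mass on $s'\to t$ and $s\to s$. By the triangle inequality, this would give a second optimal label plan. Consequently:

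- points labelled by a donor serve only that donor's class;
- a receiver class uses only points with its own label.

Normalize $\lambda^*_{s's'}=0$ for all $s'$. Fix a donor $s$, and let $t$ be a receiver of $s$ that minimizes $\lambda^*_{st}$. Fix $x\in\Omega$ at which (3) holds. By the scaling identity in (6), we may replace $(f(x),\lambda^*)$ by $(f(x)/f_s(x),\,f_s(x)^b\lambda^*)$. Class $s$ now has density $1$, and class $t$ has density $w>0$.

Shift all the prices $\lambda_{st'}$ with $t'\ne s$ by a common amount. Let $\psi(H)$ be the cell energy when the smallest of these prices, $\lambda_{st}$, equals $H$. The function $\psi$ is concave, and (3) gives
$$\varphi(x)\in\partial\psi\big(\lambda^*_{st}f_s(x)^b\big).\tag{10}$$

For $H>0$, take a minimizer on the torus of side $L$. One exists because each point costs $1$ and the torus is compact. Let $\varphi_L(H)$ be the fraction of class $s$ that it relabels. This is a supergradient of the torus energy per unit volume. Hence every limit point of $\varphi_L(H)$ as $L\to\infty$ belongs to $\partial\psi(H)$. Below, $L$ is large enough that all the balls used embed in the torus.

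**Step 2. Adding a point.** If $P\ge0$ is $1$-Lipschitz and $P(z)\ge\rho$, then integrating over $B(z,\rho/3)$ gives
$$\int\big(P(y)^r-\|y-z\|^r\big)_+dy\ge c_0\rho^{p+r},\qquad c_0=v\,3^{-p-r}(2^r-1).\tag{11}$$
The $r$-th root of the cost paid by a class-$s$ record,
$$P(y)=\min_{t'}\big(\operatorname{dist}(y,A_{t'})^r+\lambda_{st'}\big)^{1/r},$$
is $1$-Lipschitz. Put $R=(2/c_0)^{1/(p+r)}$. If $P(z)\ge R$, adding $z$ to $A_s$ saves at least $2$ and costs $1$. Hence $P<R$ everywhere.

A relabelled record pays at least $H$, so
$$\varphi_L(H)=0\qquad\text{if }H\ge R^r.\tag{12}$$
Also, each point of $A_s$ serves only records within distance $R$. These occupy volume at most $v_R=vR^p$.

**Step 3. Relabelling a point.** Change the label of $z\in A_s$ to $t$. Class $s$ loses at most $Hv_R$, and no other class loses anything. If $\operatorname{dist}(z,A_t)\ge\rho$, class $t$ gains at least $wc_0\rho^{p+r}$ by (11). Minimality therefore gives
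$$\operatorname{dist}(z,A_t)<\rho_0:=\Big(\frac{2Hv_R}{c_0w}\Big)^{1/(p+r)}\qquad\text{for all }z\in A_s.\tag{13}$$

**Step 4. Deleting a point.** Suppose $z\in A_s$ has $\eta=\operatorname{dist}(z,A_t)\le1$. Delete $z$ and send its records to the point of $A_t$ nearest to $z$. This saves $1$ and costs at most $v_R\big(H+r(R+1)^{r-1}\eta\big)$. So there is a constant $c_1\in(0,1]$ such that, when $H\le1/(2v_R)$,
$$\operatorname{dist}(z,A_t)\ge c_1\qquad\text{for all }z\in A_s.\tag{14}$$
If $H\le c\min(1,w)$ with $c$ small, then (13) and (14) are incompatible unless $A_s$ is empty. Thus
$$\varphi_L(H)=1\qquad\text{if }H\le c\min(1,w).\tag{15}$$

**Step 5. The lower bound.** Let $H\le1/(2v_R)$ and $H<(2^r-1)(c_1/3)^r$. By (14), a class-$s$ record within $c_1/3$ of $A_t$ strictly prefers $A_t$ to $A_s$. It is therefore relabelled.

Suppose $\varphi_L(H)<1/2$. Then at least half of the torus is served by $A_s$, and by (13) this half lies within $R+\rho_0$ of $A_t$. Take a maximal $c_1$-separated subset of $A_t$. The balls of radius $R+\rho_0+c_1$ around its points cover at least half of the torus. The balls of radius $c_1/3$ are disjoint and are relabelled. Hence, whether or not $\varphi_L(H)<1/2$,
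$$\varphi_L(H)\ge\frac12\Big(\frac{c_1/3}{R+\rho_0+c_1}\Big)^p\ge c\min(1,w/H)^a.\tag{16}$$

**Step 6. Proof of (a)–(c).** Supergradients of $\psi$ are non-increasing in $H$. If $\lambda^*_{st}\le0$, then (10) and (15) would give $\varphi=1$ almost everywhere on $\Omega$. This contradicts $\gamma^*_{ss}>0$.

So we may define $\tau=(\lambda^*_{st})^{-1/b}$, and the argument of $\psi$ in (10) equals $H(x)$. The value $\varphi(x)$ is at most every supergradient at $H(x)/2$, and at least every supergradient at $2H(x)$. After adjusting constants, (12), (15) and (16) give (a), (b) and (c).

**Step 7. Proof of (d).** For an isolated pair, the cell problem splits into a problem for $\{s,t\}$ and a problem that does not involve $H$. Drop the second. Then $\psi$ depends only on $H$ and $w$, and the monotonicity claim follows from (10).

The upper bound is trivial if $w>H$, so assume $w\le H$. At $H=0$, each record pays at least the $r$-th power of its distance to $A_s\cup A_t$. Hence $\psi(0)\ge\zeta(1+w)^a$.

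Take a torus minimizer for a single label of density $1+w$. As in Step 2, its covering radius is less than $R$. Put $\rho=(H/w)^{1/(p+r)}\ge1$. Give label $t$ to a maximal $\rho$-separated subset of its points, and label $s$ to the rest.

Let class $s$ keep using its nearest points. At most a fraction $(2R/\rho)^p$ of it pays the extra price $H$. Class $t$ pays at most $w(\rho+R)^r$ per unit volume. Since $H\rho^{-p}=w\rho^r=H^bw^a$, we obtain
$$\psi(H)\le\zeta(1+w)^a+CH^bw^a.\tag{17}$$
By concavity, $H\varphi\le\psi(H)-\psi(0)\le CH^bw^a$. Dividing by $H$ proves (d). ∎

### A.4 Remaining proofs

**Proof of Corollary 4.3.** By Theorem 4.2(b), class $s$ is entirely relabelled on $\{f_s\le\min(c^{1/b}\tau,f_t)\}$. Its mass on this set is therefore at most $\delta_s$, which gives $c^{1/b}\tau\le\ell_s$. By Theorem 4.2(a), nothing is relabelled where $f_s\ge C^{1/b}\tau$. ∎

**Proof of Corollary 5.1.** Within a group, mass moves only from the donor outcome $s$ to the other outcome $t$. Where $f_s<f_t$, this cannot change the prediction. A change therefore requires $f_t\le f_s<C_*\ell_s$, which proves the first claim.

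On $\Omega\cap\{f_s\le f_{\min}/(4C_*)\}$ we have $f_s\le f_t$. The hypothesis on $\delta_s$ thus gives $\ell_s\le f_{\min}/(4C_*)$. A change would require $f_{d0}+f_{d1}<f_{\min}/2$, which is impossible on $\Omega$. ∎

**Proof of Proposition 6.1.** Let $\int g=\gamma^*$. In the cell problem at $x$, use a separate single-label minimizer of density $\tilde f_{t'}(x)$ for each label $t'$. This gives
$$\zeta\sum_{t'}\tilde f_{t'}(x)^a+\langle\lambda^*,g(x)\rangle\ge e(f(x),\lambda^*).\tag{18}$$
The inequality holds separately for the isolated pair and for the remaining labels.

In the units of Section A.3, the pair contributes $\zeta(1-\varphi)^a+\zeta(w+\varphi)^a+H\varphi$ to the left side. This is concave in $\varphi\in[0,1]$, so it is at least
$$\min\{\zeta+\zeta w^a,\ \zeta(1+w)^a+H\}.$$
Suppose $w<c'H$ and $H<c'$, with $c'$ small. Then $CH^bw^a<H$ and $\zeta w+CH^bw^a<\zeta w^a$. Since $(1+w)^a\le1+w$, the right side of (17) is strictly below both entries of the minimum.

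So on a set of positive measure, (18) holds with a positive margin that does not depend on $g$. Integrating gives $\inf_g\zeta\sum_{t'}\int\tilde f_{t'}^{\,a}>\Phi(\lambda^*)-\langle\lambda^*,\gamma^*\rangle=\Lambda$. ∎

**Proof of Proposition 4.4.** Suppose a coreset is coupled to one of $\mu$ and $\mu^m$ with feature cost $O(m^{-r/p})$. Glue this coupling to the one in (4). By Minkowski's inequality, the feature cost changes by $o(m^{-r/p})$. So does the label cost, since $\kappa$ is bounded. Starting from $\mu$, we find that the optimal cost for $\mu^m$ is at most $V_m+o(m^{-r/p})$.

Gluing the labels alone shows that every fair coupling for $\mu^m$ has label cost at least $V_\infty-o(m^{-r/p})$. An optimal one therefore has feature cost $O(m^{-r/p})$. Gluing it to $\mu$ gives a near-optimal plan, and also the reverse inequality between the optimal costs.

For samples, the class frequencies differ from $\pi$ by $O(n^{-1/2})$ in expectation. Couple the common mass of each class optimally, and the remainder arbitrarily. For bounded features, [14, Theorem 1] bounds the expected cost within a class by $O(n^{-r/p})$ if $p>2r$, and by $O(n^{-1/2}\log n)$ otherwise. ∎

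**Proof of Lemma 3.1.** Suppose $\chi_s-\chi_t\le\kappa_{st}$ for all $s,t$, and $\langle\chi,\nu\rangle\le0$ for every fair $\nu$. A fair label plan with column sums $\nu$ then satisfies
$$\langle\kappa,\gamma\rangle\ge\langle\chi,\pi\rangle-\langle\chi,\nu\rangle\ge\langle\chi,\pi\rangle.$$
Equality holds exactly when $\langle\chi,\nu\rangle=0$ and $\gamma$ uses only *tight* moves, meaning those with $\chi_s-\chi_t=\kappa_{st}$.

(a) Take $\chi_{dy}=\beta(y-q_+)$ in groups whose rate is above $q_+$, $\chi_{dy}=\beta(q_--y)$ in groups whose rate is below $q_-$, and $\chi_{dy}=0$ otherwise. Since $|\chi|\le\beta$ and $\alpha>2\beta$, no move between groups is tight. The only nontrivial tight moves are the outcome changes in the statement, and $\langle\chi,\nu\rangle=0$ determines their masses. No class is exhausted, because $0<q_-\le q_+<1$.

(b) Take $\chi_{1y}=u_1(y-q_+)$ and $\chi_{0y}=u_0(q_--y)$. Recall that $q_++q_-<1$.

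If $E_1/(1-q_+)\ge E_0/(1-q_-)$, choose $u_1=1$ and $u_0=q_+/(1-q_-)$. Then $\chi_{11}=1-q_+$ and $\chi_{10}=\chi_{01}=-q_+$, while $\chi_{00}$ lies strictly between these values. The nontrivial tight moves are $(1,1)\to(0,1)$ and $(1,1)\to(1,0)$.

Otherwise choose $u_0=1$ and $u_1=q_-/(1-q_+)$. Then $\chi_{11}=\chi_{00}=q_-$ and $\chi_{01}=q_--1$, while $\chi_{10}$ lies strictly between these values. The nontrivial tight moves are $(1,1)\to(0,1)$ and $(0,0)\to(0,1)$.

In both cases, $\langle\chi,\nu\rangle=0$ forces $\nu_{11}=q_+\nu_{1\cdot}$ and $\nu_{01}=q_-\nu_{0\cdot}$. These two equations determine the two masses as stated. Class $(1,1)$ loses at most $E_1/(1-q_+)<\pi_{11}$, and class $(0,0)$ loses at most $E_0<\pi_{00}$. When $\epsilon=0$ we have $E_1=E_0$, so the outcome move has mass zero. ∎

**Proof of Proposition 5.2.** Name the groups so that $\delta=(\pi_{11}-q\pi_{1\cdot})/(1-q)\ge0$. Moving mass $\delta$ from $(1,1)$ to $(0,1)$ gives exact parity. The optimal weights therefore have cost at most $\delta+\Delta$.

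Let $k=1/(2(1-q))<1$ and $\chi_{dy}=k(2d-1)(y-q)$. Then $\langle\chi,\pi\rangle=\delta$, and $\langle\chi,\nu\rangle\le k\epsilon q$ for every fair $\nu$. Moreover,
$$\kappa_{st}\ge\chi_s-\chi_t+(1-k)\mathbf 1\{s\text{ and }t\text{ have different outcomes}\}.$$
If $M$ is the mass whose outcome changes, it follows that $\delta+\Delta\ge\delta-k\epsilon q+(1-k)M$. Rearranging gives the bound. ∎

## B Limitations

**Global optima.** Theorems 4.1 and 4.2 concern near-optimal solutions of the coreset problem, in which the number of points per label is free. The algorithm of [1] fixes these numbers in advance and finds a stationary point. Of our results on coresets, only Proposition 5.2 applies directly to its output.

**High resolution.** The asymptotic results describe coresets whose feature error is small compared with the cost of changing a label. In high dimension this requires large $m$, and $C_*$ grows with $p$. We make no claim about the coreset sizes used in the experiments of [1].

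**Constants.** We have no closed form for $e$. It contains Zador's constant, which is itself unknown in most dimensions. In the range $c<H<C$, Theorem 4.2 does not give matching bounds on $\varphi$.

**Downstream models.** Corollary 5.1 and the examples concern the Bayes classifier of the limiting distribution. A restricted model class may respond differently to the same relabelling.
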